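# ON THE BOUNDARY AS AN OBSTRUCTION TO ESTIMATING POTENTIALS OF BRENIER MAPS

Claude

*Autonomous unpublished manuscript*

The potential of a Brenier map is smooth in the interior if the two densities are smooth in the interior and bounded above and below on compact convex supports. This article shows that, under these assumptions alone, the smoothness does not improve the exponent at which the potential can be estimated. For any estimators based on $n$ observations from each measure in $\mathbb R^d$, there is a fixed pair of such densities, infinitely differentiable in the interior, at which neither the potential nor the map is recovered at any rate $n^{-1/d-\varepsilon}$, even on a small interior ball. For $d\ge4$, the rate $n^{-1/d}$ is attained up to logarithms. The proof rests on a drift that undetectable oscillations create in one region and that is felt throughout the support. The boundary still matters when the densities have bounded Hölder norms of order $s\ge1$ up to it. If the supports are unknown convex bodies between two fixed balls, the minimax exponent for the potential in standard deviation is $\min\{\frac12,\frac{s+2}{2s+d},\frac7{2d+2}\}$.

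## 1. INTRODUCTION

The potential $\varphi$ of the Brenier map is the equilibrium payoff in matching and hedonic models, and its gradient $D\varphi$ serves as a multivariate quantile function. Gunsilius (2022) studies its estimation under the natural assumptions of Caffarelli's interior theory: the supports are compact and convex, and the densities are bounded above and below and *locally* Hölder of order $s$ (written $s+\alpha$ there). He states the rate $n^{-s/(2s+d)}$ for a kernel plug-in estimator when $s>d/2$, and suggests that it can be improved.

Other work has obtained fast rates under global regularity. Hütter and Rigollet (2021) and Manole et al. (2024) find the rate $n^{-(s+1)/(2s+d)}$ for the map, and Manole et al. (2023) prove pointwise limit theorems on the torus. González-Sanz, Mordant, and Sheng (2026) show that the empirical potential converges in $L^1$ at the rate $n^{-\min\{1/2,2/d\}}$, up to logarithms, when the source is known and smooth and $\varphi$ is strongly convex and $C^{3,\alpha}$ up to the boundary. One might expect these rates to survive on interior compact sets when the regularity is only local.

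Our first result is that they do not. Under the assumptions of Gunsilius (2022), no estimator of the potential or the map achieves an exponent above $1/d$ on an interior ball, whatever the value of $s$. This holds for known supports and at a fixed pair of densities. For $d\ge4$, the exponent $1/d$ is attained, so the potential is no easier to estimate than its gradient. In these dimensions, the rate in Theorem 1 of Gunsilius (2022) can be improved to the exponent $1/d$, and no further, when $1\le s<d/2$. When $s>d/2$, the stated rate cannot hold for any estimator without additional assumptions.

The usual lower bounds perturb the densities where the loss is measured. Here, both densities are known exactly outside a small region and its image, and this region can be far from the ball of interest. The closest statistical result is the lower bound of Niles-Weed and Rigollet (2022) for the scalar Wasserstein distance. Like theirs, our proof uses priors with matching moments, a method that goes back to Lepski, Nemirovski, and Spokoiny (1999). The phenomenon resembles the pollution term in interior estimates for finite elements (Nitsche and Schatz, 1974).

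Our second result concerns the obvious repair, which is to assume smoothness up to the boundary. If the convex supports are unknown, the minimax exponent for the potential is then $\min\{\frac12,\frac{s+2}{2s+d},\frac7{2d+2}\}$ for $s\ge1$, on the class of Assumption 2 below. The first two terms are those that linearization suggests. The third is the cost of the supports, and should be compared with the exponent $2/(d+1)$ for estimating a convex body itself (Mammen and Tsybakov, 1995; Brunel, 2018). The upper bound requires no smoothness of the boundaries and no bound on the Hessian of $\varphi$.

Section 2 states the main lemma, the assumptions, and the rates. Section 3 concludes. Appendix A collects the results that we use from the literature, and Appendix B contains the proofs.

## 2. CONVERGENCE RATES

Let $d\ge2$. The measures $P_X$ and $P_Y$ have densities $f$ and $g$ on convex bodies $\mathcal X,\mathcal Y\subset\mathbb R^d$. The potential $\varphi$ is the convex function on $\mathcal X$, unique up to a constant, whose gradient pushes $P_X$ forward to $P_Y$. Estimators are measurable functions of two independent samples of size $n$. For an open ball $U$ with closure in the interior $\mathcal X^\circ$, we use the local losses
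$$\mathsf L_U(\hat\varphi)=\inf_{c\in\mathbb R}\int_U|\hat\varphi-\varphi-c|\,dx,\qquad \mathsf L_U(\hat T)=\int_U|\hat T-D\varphi|\,dx .$$
When $f$ is bounded below, lower bounds for these losses carry over to $\sqrt{\mathrm{Var}_{P_X}(\hat\varphi-\varphi)}$ and $\|\hat T-D\varphi\|_{L^2(P_X)}$.

### 2.1. Main Lemma

Call $(f_0,g_0)$ a *smooth pair* if $\mathcal X$ and $\mathcal Y$ have $C^\infty$ boundaries of positive curvature and both densities are positive and $C^\infty$ up to the boundary. Let $\varphi_0$ be its potential. For an open set $O\subset\mathcal X^\circ$ and $\eta>0$, let $\mathcal N(O,\eta)$ consist of the smooth pairs $(f,g)$ on the same supports for which $f-f_0$ and $g-g_0$ are bounded by $\eta$ in absolute value and compactly supported in $O$ and $D\varphi_0(O)$, respectively.

**LEMMA 1.** *Fix a smooth pair, a ball $U$ as above, a nonempty open set $O\subset\mathcal X^\circ\setminus\overline U$, and $\eta,\varepsilon>0$. There exist $\xi\in C_c^\infty(U;\mathbb R^d)$ and, for all large $n$, a density $f_n$ and finitely supported priors $\Pi_n^+,\Pi_n^-$ on $\{g:(f_n,g)\in\mathcal N(O,\eta)\}$ such that:*

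*(i) the total variation distance between $\int g^{\otimes n}d\Pi_n^+(g)$ and $\int g^{\otimes n}d\Pi_n^-(g)$ tends to zero;*

*(ii) the potential $\varphi$ of $(f_n,g)$ satisfies*
$$\pm\, n^{1/d+\varepsilon}\int_U\langle\xi,D\varphi-D\varphi_0\rangle\,dx\to+\infty\quad\text{in }\Pi_n^\pm\text{-probability}.$$

The idea is to let both densities oscillate on cells of length $\ell$. The monotone rearrangement within a cell moves no mass across its walls, but its average displacement is of order $\ell$. A gradient field cannot have such a drift in one patch and vanish elsewhere, so the Brenier map responds at the same order outside the patch. The drift is a nonpolynomial function of the target density. Its sign can therefore be hidden when each cell contains a bounded number of observations, which allows $\ell$ to be nearly $n^{-1/d}$.

### 2.2. Assumptions

The first assumption is that of Gunsilius (2022). It implies the Poincaré inequality that he also imposes.

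**Assumption 1** (Interior regularity). The supports are convex bodies, $f$ and $g$ are bounded above and away from zero on them, and both are locally Hölder of some order $s>0$ in the interior.

For the second assumption, let $B_r$ be the closed ball of radius $r$ about the origin. We write $C^s=C^{k,s-k}$ with $k=\lceil s\rceil-1$.

**Assumption 2** (Regularity up to the boundary). For some $s\ge1$, both measures lie in the class $\mathcal P(s,L)$ of probability measures $f1_{\mathcal X}dx$, where $\mathcal X$ is a convex body with $B_{1/L}\subset\mathcal X\subset B_L$, and $f:\mathbb R^d\to[1/L,L]$ satisfies $\|f\|_{C^s}\le L$.

### 2.3. Convergence Rates for the Potential

The following is the main result.

**THEOREM 1** (Lower bound under interior regularity). *Fix a smooth pair $(f_0,g_0)$, a ball $U$ as above, and $\eta>0$. Let $\hat\varphi_n$ and $\hat T_n$ be any estimators. They may depend on $f_0$, $g_0$, and the supports.*

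*(a) For every nonempty open $O\subset\mathcal X^\circ\setminus\overline U$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_{(f,g)\in\mathcal N(O,\eta)}P\big(\mathsf L_U(\hat\varphi_n)>n^{-1/d-\varepsilon}\big)\ge\tfrac12,$$
*and the same holds for $\hat T_n$. This remains true if the estimators are given $f$.*

*(b) There is one pair $(f,g)$ of positive continuous densities on $\mathcal X$ and $\mathcal Y$, infinitely differentiable in the interiors, such that*
$$\limsup_{n\to\infty}P\big(\mathsf L_U(\hat\varphi_n)>n^{-1/d-\varepsilon}\big)\ge\tfrac12\quad\text{for every }\varepsilon>0,$$
*and the same holds for $\hat T_n$. The pair can be chosen uniformly within $\eta$ of $(f_0,g_0)$, and equal to it on any prescribed compact subsets of the interiors.*

The pair in (b) satisfies Assumption 1 for every $s$, and neither loss is $O_P(n^{-1/d-\varepsilon})$ for any $\varepsilon>0$. Since $s/(2s+d)>1/4$ for $s>d/2$, this justifies the statement in the Introduction.

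To see that the exponent is sharp, solve the assignment problem between the two samples. Let $\pi$ be an optimal permutation, with dual variables satisfying $u_i+v_j\ge\langle X_i,Y_j\rangle$ and equality for $j=\pi(i)$. Put $\hat\varphi_n(x)=\max_j\{\langle x,Y_j\rangle-v_j\}$. Put $\hat T_n(x)=Y_{\pi(i)}$, where $X_i$ is an observation nearest to $x$.

**PROPOSITION 1** (Attainability). *Let $d\ge4$, and set $e_n=n^{-2/d}$ for $d\ge5$ and $e_n=n^{-1/2}\log n$ for $d=4$. Under Assumption 1, these estimators satisfy*
$$E\,\mathrm{Var}_{P_X}(\hat\varphi_n-\varphi)=O(e_n),\qquad E\int_U|\hat T_n-D\varphi|^2dx=O(e_n\log n).$$

This proposition is assembled from known arguments, mainly those of Delalande and Mérigot (2023), Chizat et al. (2020), and Manole et al. (2024). What is new is that its exponent cannot be improved.

We now turn to Assumption 2.

**THEOREM 2** (Minimax exponent for unknown convex supports). *Let $d\ge2$ and $s\ge1$, let $L$ be sufficiently large, and put*
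$$\tau=\min\Big\{\frac12,\ \frac{s+2}{2s+d},\ \frac7{2d+2}\Big\}.$$
*There is $c>0$ and, for every $\varepsilon>0$, a constant $C_\varepsilon$ such that, for all large $n$,*
$$c\,n^{-\tau}\le\inf_{\hat\varphi_n}\ \sup_{P_X,P_Y\in\mathcal P(s,L)}E\sqrt{\mathrm{Var}_{P_X}(\hat\varphi_n-\varphi)}\le C_\varepsilon n^{-\tau+\varepsilon}.$$
*The lower bound $cn^{-7/(2d+2)}$ already holds when $P_X$ is uniform on the unit ball and $P_Y$ is uniform on an unknown convex body.*

For $d\le6$, not knowing the supports costs nothing in the exponent. For $d\ge7$, the exponent stops increasing at $s=(3d-4)/(2d-12)$, which tends to $3/2$ as $d$ grows.

### 2.4. Practical Considerations

Theorem 1 shows that smoothness near a point and its image cannot by itself justify a fast rate at that point. Some information on the densities elsewhere is needed. The estimators in Proposition 1 require one assignment problem and no bandwidth. The estimator behind Theorem 2 involves a minimization over $\mathcal P(s,L)$, and we make no claim about its computational cost.

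## 3. CONCLUSION

Under interior regularity alone, the best exponent for the potential, and locally for the map, is $1/d$ for all $d\ge4$. With regularity of order $s\ge1$ up to an unknown convex boundary, the minimax exponent for the potential is $\tau$.

Several questions remain. Theorem 1 holds for $d=3$, but we have no matching upper bound there. Its proof perturbs both densities, so it does not cover a source that is fixed and smooth up to the boundary. We also do not know whether the factor $n^\varepsilon$ in Theorem 2 can be removed.

# APPENDIX

## A. RESULTS ON THE BRENIER MAP USED IN THE PROOFS

We write $\mu,\nu$ for the source and target, and $\lesssim$ for an inequality up to a constant.

**(A1) Continuity.** Suppose that the convex supports converge in Hausdorff distance to convex bodies, and that the densities converge in $L^1$ and are uniformly bounded above and below. Then the normalized potentials converge locally uniformly in the interior, and their gradients converge in $L^1_{loc}$. This follows from the Arzelà–Ascoli theorem, uniqueness, and Villani (2009, Thm. 5.20).

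**(A2) Regularity.** Under Assumption 1, $\varphi\in C^2(\mathcal X^\circ)$ (Caffarelli, 1992). For a smooth pair, $D\varphi$ is a $C^\infty$ diffeomorphism of $\mathcal X$ onto $\mathcal Y$ (Caffarelli, 1996; Urbas, 1997).

**(A3) Integrability of the Hessian.** For $\mu,\nu\in\mathcal P(1,L)$ and $q<\infty$, one has $\|D^2\varphi\|_{L^q(\mathcal X)}\le C(d,L,q)$. This is the global $W^{2,q}$ estimate of Collins and Tong (2025, Thm. 1.1; quantitative form in Sect. 5.1). Applied to the inverse map, it also bounds $(D^2\varphi)^{-1}$ in $L^q$. We use it only for the upper bound in Theorem 2.

**(A4) Comparison of maps** (Manole et al., 2024, Thm. 6). Let $\Phi\in C^{1,1}(\mathcal X)$ satisfy $\lambda I\le D^2\Phi\le\lambda^{-1}I$ and $D\Phi(\mathcal X)=\mathcal Y$. If $S$ is any map pushing $\mu$ to $\nu$ and $T$ is the Brenier map, then
$$\|T-D\Phi\|_{L^2(\mu)}\le\lambda^{-1}\|S-D\Phi\|_{L^2(\mu)}.$$
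Indeed, on $\mathcal X\times\mathcal Y$, the function $\Phi(x)+\Phi^*(y)-\langle x,y\rangle$ lies between $\lambda/2$ and $1/(2\lambda)$ times $|y-D\Phi(x)|^2$, and $T$ minimizes its integral.

**(A5) Empirical processes** (Chizat et al., 2020). For a probability measure $\mu$ on $B_L$, its empirical measure $\mu_n$, and $d\ge4$, one has $E\sup_v|\int v\,d(\mu_n-\mu)|\lesssim e_n$. The supremum is over convex $L$-Lipschitz functions.

## B. PROOFS

Auxiliary notation is local to each proof.

### B.1. Proof of Lemma 1

We use a small amplitude $a\in(0,\frac12)$ and an integer $K>1+2/(d\varepsilon)$. Constants $C$ do not depend on $a$, $K$, or $n$. Limits are taken as $n\to\infty$ with $a$ and $K$ fixed.

*Step 1: A functional on $U$ that is sensitive to $O$.* Put $T_0=D\varphi_0$, $H=D^2\varphi_0$, and $\mathcal Lu=\operatorname{div}(f_0H^{-1}Du)$. Solve a Dirichlet problem to obtain a nonconstant $h$ with $\mathcal Lh=0$ in $U$. Choose $\xi\in C_c^\infty(U;\mathbb R^d)$ with $\int\langle\xi,Dh\rangle\ne0$.

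Let $u\in C^\infty(\mathcal X)$ solve $\mathcal Lu=\operatorname{div}\xi$ with zero conormal derivative. Set $\zeta=u\circ T_0^{-1}$ and $b=H^{-1}Du=D\zeta\circ T_0$. Then
$$\int_{\mathcal X}\langle b,Dv\rangle f_0\,dx=\int_U\langle\xi,Dv\rangle\,dx\quad\text{for every Lipschitz }v.\tag{B.1}$$

Suppose that $b=0$ on $O$. Let $U'\subset U$ be a closed ball containing the support of $\xi$. Solutions of $\mathcal Lu=0$ have the unique continuation property (Aronszajn, 1957), so $u$ is constant on the connected set $\mathcal X^\circ\setminus U'$. Apply (B.1) to a function equal to $h$ near $U'$, and integrate by parts. This gives $\int\langle\xi,Dh\rangle=\int\langle Du,f_0H^{-1}Dh\rangle=0$, a contradiction. After applying one rotation to both supports, we may therefore assume that $b_1>0$ at some point of $O$.

Near this point, use the coordinates
$$z=\Psi(x)=(x_1,\partial_2\varphi_0(x),\dots,\partial_d\varphi_0(x)).$$
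Their Jacobian is a principal minor of $H$ and is thus positive. Fix a small closed cube $Q$ of side $\rho$ such that $A=\Psi^{-1}(Q)\subset O$ and $b_1>0$ on $A$. We identify functions on $A$ and on $Q$.

In these coordinates, $T_0$ becomes $y(z)=(y_1(z),z_2,\dots,z_d)$, with
$$\kappa:=\partial y_1/\partial z_1=1/(H^{-1})_{11}>0.$$
Let $m$ be the smooth positive density of the image of $f_01_Adx$ under $\Psi$, and put $I_0=\int_Qb_1\kappa m\,dz>0$.

*Step 2: One cell.* Let $\sigma=1$ on $[0,\frac12)$ and $\sigma=-1$ on $[\frac12,1]$. For $\beta\in[0,a]$, let $t+V_\beta(t)$ be the increasing map from the density $1+a\sigma$ to the density $1+\beta\sigma$. Put
$$p=\frac{a-\beta}{2(1+a)},\qquad q=\frac{a-\beta}{2(1-\beta)}.$$
Then $V_\beta$ is the piecewise affine function with values $0,p,q,0$ at $0,\frac12-p,\frac12,1$. Hence $|V_\beta|+|V_\beta'|\le Ca$, and
$$R(\beta):=\int_0^1V_\beta\,dt=\frac{p+q}4+\frac{pq}2=\frac1{4(1+a)}\Big(2a-\beta-\frac{a(1-a)}{1-\beta}\Big).$$

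Since $K\ge2$, the $K$th derivative of $R$ has no zero. Therefore $\sum_{i=0}^K(-1)^i\binom KiR(ai/K)\ne0$, while this sum vanishes for polynomials of degree below $K$. Separating even and odd $i$ gives two finitely supported laws $\pi^+,\pi^-$ on $[0,a]$ with equal moments up to order $K-1$. We label them so that
$$\Delta:=\tfrac12\Big(\int R\,d\pi^+-\int R\,d\pi^-\Big)>0.$$
The reflected cell, with densities $1-a\sigma$ and $1-\beta\sigma$, has displacement $-V_\beta(1-t)$ and mean displacement $-R(\beta)$.

*Step 3: The priors.* Put
$$J=\lceil n^{1/d+\varepsilon/2}\rceil,\qquad M=2\lceil\log n\rceil,\qquad \ell=\rho/(JM^2).$$
Divide $Q$ into columns parallel to the first axis, of width $\rho/J=M^2\ell$. Cut each column into *cells* of length $\ell$, which are alternately called direct and reflected. Group the cells of each column into *blocks* of $M$ consecutive cells.

For a cell $c$, let $m_c$ be the value of $m$ at its center. Let $\sigma_c$ be $\sigma$ (direct cell) or $-\sigma$ (reflected cell), rescaled to the range of $z_1$ in $c$. On $c$, use the source and target densities
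$$m+am_c\sigma_c\qquad\text{and}\qquad m+\beta_cm_c\sigma_c .$$
Transport the first to $A$ by $\Psi^{-1}$ and the second to $T_0(A)$ by $y$. Keep $f_0$ and $g_0$ elsewhere. For small $a$, this defines positive probability densities $f=f_n$ and $g$ with
$$|f-f_0|\le Ca\le\eta,\qquad |g-g_0|\le Ca\le\eta .$$
Under $\Pi_n^\pm$, the $\beta_c$ are independent, with law $\pi^\pm$ in direct cells and $\pi^\mp$ in reflected cells. The source does not depend on the $\beta_c$. The densities are smoothed at the end of the proof.

The probability $p_c$ that an observation falls in $y(c)$ does not depend on the $\beta_c$, and $p_c\le CJ^{-d}$. Condition on the cell membership of all observations. The cells are then independent under either mixture. The joint density of $k$ observations in one cell is a polynomial of degree at most $k$ in $\beta_c$. The two conditional laws therefore coincide unless some cell contains at least $K$ observations. The total variation distance is thus at most
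$$\sum_c(np_c)^K\le n\,(CnJ^{-d})^{K-1}\to0,$$
which is (i).

*Step 4: A nearly optimal map.* On each segment that crosses a cell parallel to the first axis, the source and target have equal mass. Rearrange one increasingly onto the other. After rescaling, the two densities differ from those of Step 2 by $O(1/J)$. The displacement is therefore $\ell(V+O(1/J))$, where $V$ is the function on $Q$ that equals the rescaled profile $V_{\beta_c}(t)$ or $-V_{\beta_c}(1-t)$ on each cell.

Compose this rearrangement with $y$, and use $T_0$ outside $A$. We obtain a map $S$ that pushes $f$ to $g$ and satisfies, uniformly on $A$,
$$S=T_0+\ell\kappa V\mathbf e_1+o(\ell),\tag{B.2}$$
where $\mathbf e_1$ is the first coordinate vector.

Let $\bar V$ be the average of $V$ over each block. It is an average of $M$ independent bounded variables and has mean $\pm\Delta$ under $\Pi_n^\pm$. Hence
$$E\int_Q(\bar V\mp\Delta)^2dz\le C/M\to0.\tag{B.3}$$

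We next show that, apart from $\bar V$, the displacement is almost a gradient. Let $\Theta$ be the tent function $4\min\{t,1-t\}$, rescaled to each cell. It has mean one. On a block starting at $z_1=t_0$, define
$$W(z_1)=\ell\int_{t_0}^{z_1}(V-\bar V\Theta).$$
Both $W$ and $W'$ vanish at the two ends of the block, and
$$|W|\le CaM\ell^2,\qquad|W'|\le Ca\ell,\qquad|W''|\le Ca.$$
Let $\chi(z_2,\dots,z_d)\in[0,1]$ be a smooth cutoff, compactly supported in the cross-section of the column. We take it equal to one at distance at least $M\ell$ from the edge, with $|D^j\chi|\le C(M\ell)^{-j}$ for $j=1,2$.

Put $v=\kappa\chi W$ on each block and $v=0$ outside $A$. As a function of $x$, $v$ is $C^{1,1}$ with $|D^2v|\le Ca$. Since $z_1=x_1$,
$$Dv=\ell\kappa\chi(V-\bar V\Theta)\mathbf e_1+W\,D(\kappa\chi).$$
The set $\{\chi\ne1\}$ has measure $O(1/M)$. The last term is $O(\ell)$ on this set and $O(M\ell^2)$ elsewhere. By (B.2),
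$$\|S-T_0-Dv\|_{L^2}\le C\ell\|\bar V\|_{L^2(Q)}+o(\ell).$$

For small $a$, the function $\Phi=\varphi_0+v$ has Hessian bounded above and below independently of $a,K,n$. Its gradient is injective and agrees with $T_0$ near $\partial\mathcal X$, so it maps $\mathcal X$ onto $\mathcal Y$. By (A4) and (B.3), the Brenier map $T=D\varphi$ of $(f,g)$ satisfies
$$\|T-S\|_{L^2}\le C\ell\|\bar V\|_{L^2(Q)}+o(\ell)\le C\Delta\ell+o_P(\ell).\tag{B.4}$$
In particular, $T-T_0$ and $S-T_0$ are $O(\ell)$ in $L^2$.

*Step 5: The effect on $U$.* The maps $T$ and $S$ push $f$ to the same measure. A Taylor expansion of $\zeta$ about $T_0(x)$ therefore gives
$$0=\int(\zeta\circ T-\zeta\circ S)f\,dx=\int\langle b,T-S\rangle f\,dx+O(\ell^2).$$
Combining this with (B.1) for $\varphi-\varphi_0$, we get
$$\int_U\langle\xi,T-T_0\rangle=\int\langle b,S-T_0\rangle f_0-\int\langle b,T-S\rangle(f-f_0)+O(\ell^2).$$
By (B.2), the first term on the right is $\ell\int_Qb_1\kappa mV\,dz+o(\ell)$. The diameters of the blocks tend to zero, so $V$ can be replaced by $\bar V$ at a cost of $o(\ell)$. By (B.3), this term is $\pm I_0\Delta\ell+o_P(\ell)$. By (B.4), the second term is at most $Ca\Delta\ell+o_P(\ell)$ in absolute value.

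Both bounds carry the factor $\Delta$, and $C$ does not depend on $a$ or $K$. We can thus fix $a$ with $Ca\le I_0/2$, and obtain
$$\pm\int_U\langle\xi,T-T_0\rangle\ge\tfrac12I_0\Delta\ell+o_P(\ell).$$
Since $n^{1/d+\varepsilon}\ell\to\infty$, this is (ii).

Finally, for each $n$ there are finitely many pairs. Mollify $f-f_0$ and $g-g_0$ at a small scale. This preserves their zero integrals and their uniform bounds, and keeps their supports in $O$ and $T_0(O)$. As the scale tends to zero, the sampling laws converge in total variation, and the integrals in (ii) converge by (A1). A sufficiently small scale for each $n$ therefore preserves (i) and (ii). ∎

### B.2. Proof of Theorem 1

(a) Put $F=\int\langle\xi,D\varphi-D\varphi_0\rangle$. Estimate it by
$$\hat F=-\int(\hat\varphi_n-\varphi_0)\operatorname{div}\xi\qquad\text{or}\qquad\hat F=\int\langle\xi,\hat T_n-D\varphi_0\rangle .$$
In both cases, $|\hat F-F|\le C\mathsf L_U$. The source is the same under both priors. By Lemma 1(i), the probabilities of $\{\hat F\le0\}$ under the first mixture and $\{\hat F>0\}$ under the second add up to at least $1-o(1)$. By Lemma 1(ii), each event forces $\mathsf L_U>n^{-1/d-\varepsilon}$ outside a set of vanishing probability. Under one of the mixtures, and hence for some pair, this has probability at least $\frac12-o(1)$.

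(b) We may assume that $\eta<\frac12\min\{\inf f_0,\inf g_0\}$. We construct smooth pairs $(f_k,g_k)$ inductively, treating $\hat\varphi_n$ at odd stages and $\hat T_n$ at even stages.

At stage $k$, choose a nonempty open set $O_k\subset\mathcal X^\circ\setminus\overline U$. We require that $O_k$ and its image under the current Brenier map avoid the prescribed compact sets and lie within $1/k$ of the boundaries. This is possible by (A2). Apply (a) around $(f_{k-1},g_{k-1})$ with a tolerance $\eta_k$. It yields $n_k>n_{k-1}$ and a smooth pair $(f_k,g_k)$ at which, for sample size $n_k$,
$$P\big(\mathsf L_U>n_k^{-1/d-1/k}\big)>\tfrac12-\tfrac1k.\tag{B.5}$$
By (A1) and continuity of the sampling law in total variation, (B.5) persists for all pairs within some uniform distance $\delta_k>0$ of $(f_k,g_k)$.

Take $\eta_k=2^{-k}\min\{\eta,\delta_1,\dots,\delta_{k-1}\}$. The pairs then converge uniformly to a positive continuous pair that satisfies (B.5) for every $k$. Only finitely many stages affect a given interior compact set, so the limit is $C^\infty$ in the interiors. ∎

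### B.3. Proof of Proposition 1

Let $\psi$ and $\hat\psi$ be the convex conjugates of $\varphi$ and $\hat\varphi_n$, with the supremum taken over $\mathcal X$. Then $\hat\varphi_n(X_i)=u_i$ and $\hat\psi(Y_j)=v_j$. Put $w=\hat\varphi_n-\varphi$ and
$$G=w+(\hat\psi-\psi)\circ D\varphi,\qquad\Gamma(x,y)=\varphi(x)+\psi(y)-\langle x,y\rangle .$$
Both functions are nonnegative by the Fenchel inequality, and
$$\int G\,d\mu+\frac1n\sum_i\Gamma(X_i,Y_{\pi(i)})=\int w\,d(\mu-\mu_n)+\int(\hat\psi-\psi)\,d(\nu-\nu_n).\tag{B.6}$$
By (A5), the right side has expectation $O(e_n)$.

For the potential, we use an argument of Cordero-Erausquin and Klartag (2015). The function
$$\varphi_t(x)=\max_{y\in\mathcal Y}\{\langle x,y\rangle-(1-t)\psi(y)-t\hat\psi(y)\}$$
is jointly convex and connects $\varphi$ to $\hat\varphi_n$ on $\mathcal X$. By Prékopa's theorem, $t\mapsto\log\int_{\mathcal X}e^{-\varphi_t}$ is concave. Let $\gamma$ be the probability measure on $\mathcal X$ with density proportional to $e^{-\varphi}$. By the envelope theorem, the right derivative at zero is $\int(\hat\psi-\psi)\circ D\varphi\,d\gamma$. Hence
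$$\int G\,d\gamma\ge\int w\,d\gamma+\log\int e^{-w}d\gamma\gtrsim\mathrm{Var}_\gamma(w),$$
where the last step uses the bounded oscillation of $w$. The densities of $\gamma$ and $\mu$ are comparable, so (B.6) gives the first claim.

For the map, take a slightly larger ball $U'$ with closure in $\mathcal X^\circ$. In the definition of $\psi(y)$, test with the point $x+t(y-D\varphi(x))$ for a small fixed $t$. By (A2), this gives $\Gamma(x,y)\gtrsim|y-D\varphi(x)|^2$ on $U'\times\mathcal Y$. By a covering argument, with probability at least $1-1/n$, every point of $U$ is within $r=C(\log n/n)^{1/d}$ of some $X_i$. On this event, for large $n$,
$$\int_U|\hat T_n-D\varphi|^2\lesssim r^d\sum_i\Gamma(X_i,Y_{\pi(i)})+r^2.$$
The loss is bounded on the complement, so (B.6) gives the second claim. ∎

### B.4. Proof of Theorem 2

The upper bound uses three lemmas. Lemma 2 is a stability estimate in which both supports move. Lemma 3 controls the region missed by the convex hull of the sample. Lemma 4 constructs the estimators of the two measures. The lower bound is proved last.

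Let $\rho_{\mathcal X}$ denote the radial function of $\mathcal X$ on the unit sphere $\mathbb S$. For $\mu_i=f_i1_{\mathcal X_i}dx$, put $\rho_i=\rho_{\mathcal X_i}$, $\delta=|\rho_0-\rho_1|$, and
$$\mathcal D(\mu_0,\mu_1)=\|\mu_0-\mu_1\|_{H^{-2}(\mathbb R^d)}+\|\delta^2\|_{L^2(\mathbb S)}+\big\|\delta(\theta)\,(f_0-f_1)(\rho_0(\theta)\theta)\big\|_{L^2(\mathbb S)}.$$
The extension, Poincaré, and Sobolev constants used below are uniform over convex bodies between $B_{1/L}$ and $B_L$.

**LEMMA 2.** *Let $\mu_i,\nu_i\in\mathcal P(1,L)$ have potentials $\varphi_i$, $i=0,1$. Extend $\varphi_1$ beyond $\mathcal X_1$ by its tangent line along each ray from the origin. For every $\varepsilon\in(0,1)$,*
$$\sqrt{\mathrm{Var}_{\mu_0}(\varphi_1-\varphi_0)}\le C(d,L,\varepsilon)\,\mathcal D^{1-\varepsilon},\qquad\mathcal D:=\mathcal D(\mu_0,\mu_1)+\mathcal D(\nu_0,\nu_1).$$

Differentiation along a path of measures on fixed smooth supports appears in González-Sanz and Sheng (2024) and Caja-Lopez, Delgadino, and Kitagawa (2026). Letrouit and Manole (2026) combine it with a Bochner–Reilly identity of the kind used in Step 3.

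**Proof.** Since $\mathcal D$ is bounded, we may take $\varepsilon$ small. In Steps 1–3, we bound $\varphi_1-\varphi_0$ modulo constants in $L^2(\mathcal X_0\cap\mathcal X_1)$. By approximation and (A1), we may assume there that both pairs are smooth, after doubling $L$.

*Step 1: A path.* Define $\mathcal X_t$ by $1/\rho_t=(1-t)/\rho_0+t/\rho_1$. Its gauge is a convex combination of gauges. It is therefore a smooth convex body of positive curvature, and it contains $\mathcal X_0\cap\mathcal X_1$. Put $F_t=(1-t)f_0+tf_1$ and $m_t=F_t1_{\mathcal X_t}dx$. For smooth $u$,
$$\dot m_t(u)=\int_{\mathcal X_t}u(f_1-f_0)+\int_{\mathbb S}(uF_t)(\rho_t\theta)\rho_t^{d-1}\dot\rho_t\,d\theta,$$
$$(\mu_1-\mu_0)(u)=\int_{\mathcal X_t}u(f_1-f_0)+\int_{\mathbb S}\Big[\int_{\rho_t}^{\rho_1}uf_1r^{d-1}dr+\int_{\rho_0}^{\rho_t}uf_0r^{d-1}dr\Big]d\theta .$$
We have $\dot\rho_t=\rho_1-\rho_0+O(\delta^2)$. The two spherical integrands thus differ by at most
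$$C\big(\delta^2+\delta|f_0-f_1|(\rho_0\theta)\big)\,\|r\mapsto u(r\theta)\|_{H^2([1/L,L])}.$$
The Cauchy–Schwarz inequality gives $\|\dot m_t\|_{H^{-2}}\lesssim\mathcal D$. The same bound holds for $\dot\mu_t$, where $\mu_t=m_t/m_t(1)$.

By the trace inequality, $\dot\mu_t$ is also uniformly bounded on $W^{2,4/3}(\mathbb R^d)$. Interpolate the two bounds, with $1/p=(1-\varepsilon)/2+3\varepsilon/4$. Since $\dot\mu_t$ is a measure of zero mass on $\mathcal X_t$, extension and the Poincaré inequality give
$$|\dot\mu_t(u)|\lesssim\mathcal D^{1-\varepsilon}\|Du\|_{W^{1,p}(\mathcal X_t)}.\tag{B.7}$$
For small $\varepsilon$, we have $2d/(d+2)<p<2$. Define $\nu_t$ and $\mathcal Y_t$ in the same way.

*Step 2: The derivative of the potential.* Let $f_t,g_t$ be the densities, $\varphi_t$ the potential with $\varphi_t(0)=0$, and $q_t$ the gauge of $\mathcal Y_t$. Write $T=D\varphi_t$ and $H=D^2\varphi_t$. The pair $(\phi,c)=(\varphi_t,0)$ solves
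$$\log\det D^2\phi+\log g_t(D\phi)-\log f_t=c\ \text{ in }\mathcal X_t,\qquad q_t(D\phi)=1\ \text{ on }\partial\mathcal X_t,\qquad\phi(0)=0.$$
Pull this system back to a fixed domain and regard it as an equation on $C^{3,1/2}\times\mathbb R$. Its linearization is
$$(v,c)\mapsto\big(f_t^{-1}\operatorname{div}(f_tH^{-1}Dv)-c,\ \langle Dq_t(T),Dv\rangle,\ v(0)\big).$$
On the boundary, $Dq_t(T)$ is a positive multiple of $H^{-1}\mathbf n$, where $\mathbf n$ is the outer normal. This is thus a conormal problem, and it is invertible by Schauder theory.

The solutions given by the implicit function theorem are uniformly convex. Their gradients map $\mathcal X_t$ onto $\mathcal Y_t$, and mass balance forces $c=0$. They are therefore the potentials, which are hence continuously differentiable in $t$.

Fix $t$. For smooth $\zeta$ and $u=\zeta\circ T$, differentiating $\int\zeta(D\varphi_t)d\mu_t=\int\zeta\,d\nu_t$ gives
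$$\int\langle H^{-1}Du,D\dot\varphi_t\rangle\,d\mu_t=\dot\nu_t(\zeta)-\dot\mu_t(u).\tag{B.8}$$

*Step 3: Duality.* Put $w=\dot\varphi_t-\int\dot\varphi_t\,d\mu_t$. Let $u$ solve $-\operatorname{div}(f_tH^{-1}Du)=f_tw$ with zero conormal derivative. Put $\zeta=u\circ T^{-1}$ and $b=H^{-1}Du=D\zeta\circ T$.

Consider the energy $\mathcal E=\int\langle H^{-1}Du,Du\rangle d\mu_t=\int wu\,d\mu_t$. By (A3) and Hölder's inequality, $\|Du\|_p+\|b\|_p\lesssim\mathcal E^{1/2}$. The Sobolev–Poincaré inequality gives $\mathcal E\lesssim\|w\|_2\|Du\|_p$. Hence $\|Du\|_p+\|b\|_p\lesssim\|w\|_2$.

The field $b$ is tangent to the convex boundary, whose second fundamental form we denote by $\mathrm{II}$. The divergence theorem gives
$$\int_{\mathcal X_t}\big[(\operatorname{div}b)^2-\operatorname{tr}((Db)^2)\big]=\int_{\partial\mathcal X_t}\mathrm{II}(b,b)\ge0.$$
Here $Db=(D^2\zeta\circ T)H$. Thus $\operatorname{tr}((Db)^2)$ is the squared Frobenius norm of $N=H^{1/2}(D^2\zeta\circ T)H^{1/2}$. Moreover, $\operatorname{div}b=-w-\langle b,D\log f_t\rangle$. Using (A3) again,
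$$\|Db\|_p+\|D^2\zeta\|_p\lesssim\|N\|_2\lesssim\|w\|_2+\|b\|_2.$$
Since $p>2d/(d+2)$, the Gagliardo–Nirenberg inequality gives $\|b\|_2\le\lambda\|Db\|_p+C_\lambda\|b\|_p$ for every $\lambda>0$. The last term can thus be absorbed, and $\|D\zeta\|_{W^{1,p}(\mathcal Y_t)}\lesssim\|w\|_2$.

By a change of variables, $\zeta$ solves the same problem for the inverse map, with $w\circ T^{-1}$ in place of $w$. So $\|Du\|_{W^{1,p}(\mathcal X_t)}\lesssim\|w\|_2$ as well.

The left side of (B.8) equals $\int w^2d\mu_t$. By (B.7), $\|w\|_2\lesssim\mathcal D^{1-\varepsilon}$. Integration in $t$ gives a constant $c$ such that $v=\varphi_1-\varphi_0-c$ satisfies $\|v\|_{L^2(\mathcal X_0\cap\mathcal X_1)}\lesssim\mathcal D^{1-\varepsilon}$.

*Step 4: The rest of $\mathcal X_0$.* By (A3) and Morrey's inequality, $r\mapsto v(r\theta)$ has a uniformly $\frac12$-Hölder derivative on $[0,\rho_0]$. Suppose that $\rho_1<\rho_0$, and put $\rho'=\rho_1-\delta/(2L^2)\ge1/(2L)$. On $[\rho',\rho_0]$, this function is within $C\delta^{3/2}$ of an affine function. The $L^2$ norms of an affine function on adjacent intervals of comparable length are comparable. Hence
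$$\int_{\rho_1}^{\rho_0}v^2dr\lesssim\int_{\rho'}^{\rho_1}v^2dr+\delta^4.$$
Integration over $\mathbb S$ completes the proof. ∎

Now let $\mu=f1_{\mathcal X}dx\in\mathcal P(s,L)$. Let $Q$ be the convex hull of $B_{1/L}$ and the first half of the sample, and put $S=\mathcal X\setminus Q$.

**LEMMA 3.** *For $t>0$, one has $E\,|\{x\in S:\operatorname{dist}(x,\partial\mathcal X)>t\}|\lesssim n^{-2}t^{-d}$.*

This is a probabilistic form of the counts of Macbeath regions in Arya et al. (2022); see also Bárány and Larman (1988). We give a short proof through the logarithmic Laplace transform, in the manner of Klartag (2006).

**Proof.** Let $h_{\mathcal X}$ be the support function. For $x\in\mathcal X^\circ$, let $A_x$ be the polar body of $\mathcal X-x$, and put
$$Z(x)=\int e^{\langle x,y\rangle-h_{\mathcal X}(y)}dy=d!\,|A_x|.$$
The polar of $(\mathcal X-x)\cap(x-\mathcal X)$ lies in $A_x-A_x$, whose volume is at most $4^d|A_x|$ by the Rogers–Shephard inequality. By John's theorem, $\mathcal X$ therefore contains an ellipsoid centered at $x$ of volume at least $c/Z(x)$. If each of its $2^d$ orthants contains an observation from the first half of the sample, then $x\in Q$. Thus
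$$P(x\in S)\le2^de^{-cn/Z(x)}\lesssim Z(x)^2/n^2.$$

The gradient and Hessian of $\log Z$ are the mean and covariance of the density $e^{\langle x,y\rangle-h_{\mathcal X}(y)}/Z(x)$. This density is at most $1/Z(x)$. Since Gaussians maximize entropy for a given covariance, $\det D^2\log Z\gtrsim Z^2$.

By homogeneity, $h_{\mathcal X}(y)-\langle x,y\rangle$ has mean $d$ under this density. It is also at least $|y|\operatorname{dist}(x,\partial\mathcal X)$. The injective map $D\log Z$ therefore sends $\{\operatorname{dist}(\cdot,\partial\mathcal X)>t\}$ into $B_{d/t}$. By a change of variables, the integral of $Z^2$ over this set is $O(t^{-d})$. ∎

**LEMMA 4.** *There is an estimator $\hat\mu$ with values in $\mathcal P(s,L)$ such that $E\,\mathcal D(\mu,\hat\mu)\lesssim r_n:=n^{-\tau}\sqrt{\log n}$, uniformly over $\mu\in\mathcal P(s,L)$.*

**Proof.** Put $h=n^{-1/(d+1)}$ and $\ell=n^{-1/(2s+d)}$, so that $h\le\ell$. Let $\mathbb P$ be the empirical measure of the second half of the sample. Gayraud (1997) splits the sample similarly to estimate a volume.

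*Step 1: Outside the hull.* Put $t_j=2^jh^2$. Split $S$ into the set $S_0$ at distance at most $t_0$ from $\partial\mathcal X$ and the sets $S_j$, $j\ge1$, at distance in $(t_{j-1},t_j]$. We have $|S_0|\lesssim h^2$, so Lemma 3 gives $E|S_j|\lesssim2^{-jd}h^2$ for all $j\ge0$.

Let $\delta_Q=\rho_{\mathcal X}-\rho_Q$. Since $\operatorname{dist}(r\theta,\partial\mathcal X)\ge(\rho_{\mathcal X}(\theta)-r)/L^2$, we have $\int_{\mathbb S}\delta_Q^k\lesssim\sum_jt_j^{k-1}|S_j|$ for $k\ge1$. Take $k=2$, and also $k=7/2$ if $d\ge3$. As $\delta_Q$ is bounded,
$$E\|\delta_Q\|_2^2\lesssim h^4,\qquad E\|\delta_Q^2\|_2^2\lesssim h^7+n^{-1}.\tag{B.9}$$

Let $\Lambda$ be the Fourier projection onto $\{|\omega|\le1/h\}$. A variance computation, conditional on $Q$, gives
$$E\|\Lambda(1_S(\mathbb P-\mu))\|_{H^{-2}}^2\lesssim\frac{E|S|}n\,(h^{4-d}+\log n)\lesssim r_n^2.$$

For the bias, note that the level sets of the distance to $\partial\mathcal X$ are convex surfaces. They have area $O(r^{d-1})$ in any ball of radius $r$. Plancherel's theorem and the coarea formula therefore give
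$$\int_{|\omega|\le R}|\widehat{f1_{S_j}}|^2d\omega\lesssim\iint_{S_j\times S_j}R^de^{-R^2|x-y|^2}dx\,dy\lesssim R\,t_j|S_j|.$$
Summing over $R=2^i/h$ yields $\|(1-\Lambda)(f1_{S_j})\|_{H^{-2}}^2\lesssim h^3t_j|S_j|$, whose expectation is $O(2^{j(1-d)}h^7)$. By Minkowski's inequality in $j$,
$$E\|\Lambda(1_{Q^c}\mathbb P)-f1_S\|_{H^{-2}}\lesssim r_n.\tag{B.10}$$

*Step 2: Inside the hull.* Partition $Q$ into the Voronoi cells of a maximal $\ell$-separated subset. Each cell is convex, has diameter at most $2\ell$, and contains a ball of radius $c\ell$. Let $\Pi$ be the $L^2(Q)$ projection onto piecewise polynomials of degree at most $\lceil s\rceil$. Its range has an orthonormal basis $(p_i)$ of functions supported in single cells, with $|p_i|\lesssim\ell^{-d/2}$. Put $\tilde f=\sum_i\mathbb P(p_i)p_i$.

Taylor's theorem gives $\|f-\Pi f\|_{L^\infty(Q)}\lesssim\ell^s$. The Poincaré inequality on the cells gives $\|u-\Pi u\|_{L^2(Q)}\lesssim\ell^2\|u\|_{H^2}$. By orthogonality, $\|(f-\Pi f)1_Q\|_{H^{-2}}\lesssim\ell^{s+2}$.

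For each $x$, the function $\sum_ip_i(x)p_i$ has $L^1$ norm $O(1)$ and squared $L^2$ norm $O(\ell^{-d})$. Splitting frequencies at $1/\ell$ bounds its squared $H^{-2}$ norm by $C(\ell^{4-d}+\log n)$. The variance of $\tilde f$ in $H^{-2}$ is at most $C/n$ times this. Finally, Bernstein's inequality bounds the largest coefficient error by $C\sqrt{\log n/n}$ in mean square. Altogether,
$$E\|(\tilde f-f)1_Q\|_{H^{-2}}\lesssim r_n,\qquad E\|\tilde f-f\|_{L^\infty(Q)}^2\lesssim\ell^{2s}\log n.\tag{B.11}$$

*Step 3: Return to the model.* Put $\tilde\mu=\tilde f1_Q+\Lambda(1_{Q^c}\mathbb P)$. For $\mu'=f'1_{\mathcal X'}dx\in\mathcal P(s,L)$ and $\delta'=|\rho_{\mathcal X'}-\rho_Q|$, define
$$\mathcal J(\mu')=\frac{\|\mu'-\tilde\mu\|_{H^{-2}}+\|\delta'^2\|_2}{r_n}+\frac{\|\delta'\|_2^2}{h^4}+\frac{\|f'-\tilde f\|^2_{L^\infty(Q)}}{\ell^{2s}\log n}.$$
By (B.9)–(B.11), $E\mathcal J(\mu)\lesssim1$. The criterion is continuous in $(\mathcal X',f')$ for Hausdorff and locally uniform convergence. Let $\hat\mu$ be the first element of a fixed dense sequence with $\mathcal J(\hat\mu)<\inf\mathcal J+1$, and let $\hat f$ be its density.

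The Lipschitz bounds give $|f-\hat f|(\rho_{\mathcal X}\theta)\le\|f-\hat f\|_{L^\infty(Q)}+C\delta_Q$. By the triangle inequality,
$$\mathcal D(\mu,\hat\mu)\lesssim\big(r_n+h^2\ell^s\sqrt{\log n}\big)(\mathcal J(\mu)+1).$$
Since $h^2\ell^s\le\ell^{s+2}\le n^{-\tau}$, the claim follows. ∎

**Proof of Theorem 2.** *Upper bound.* Apply Lemma 4 to both samples. Take the potential between $\hat\mu$ and $\hat\nu$, extended as in Lemma 2. By that lemma and Jensen's inequality, its risk is $O(r_n^{1-\varepsilon})$.

*Lower bound from the support.* Let $\mu$ be uniform on $B_1$, and put $h=n^{-1/(d+1)}$. Choose $N\asymp h^{1-d}$ smooth bumps $\chi_j:\mathbb S\to[0,1]$ with disjoint supports, $\int\chi_j^2\asymp h^{d-1}$, and $|D^k\chi_j|\lesssim h^{-k}$ for $k\le2$. For $\omega\in\{0,1\}^N$, put $\chi_\omega=\sum_j\omega_j\chi_j$. Let $\nu_\omega$ be uniform on the body with radial function $\rho_\omega=1+ah^2\chi_\omega$. For a small constant $a$, this body is $C^2$-close to the ball and hence convex. By the Varshamov–Gilbert lemma, we may keep at least $2^{N/8}$ vectors $\omega$ that differ pairwise in at least $N/8$ places.

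The measure $\nu_\omega$ is the law of $R\rho_\omega(\Theta)\Theta$. Here $R^d$ is uniform on $[0,1]$, and $\Theta$ is independent of $R$ with density proportional to $\rho_\omega^d=1+O(ah^2)$. The $W_2$ distance to the uniform law on $\mathbb S$ is at most twice the $\dot H^{-1}$ distance (Peyre, 2018), which is $O(ah^2)$. Writing the potential as $|x|^2/2+u_\omega$, we get
$$\|Du_\omega\|_{L^2(\mu)}=W_2(\mu,\nu_\omega)\lesssim ah^2.$$

For two of the retained vectors, put $\zeta(r\theta)=(\chi_\omega-\chi_{\omega'})(\theta)\,\vartheta((r-1)/h)$, where $\vartheta\in C_c^\infty(-1,1)$ equals one on $[-\frac12,\frac12]$. Then $|D^2\zeta|\lesssim h^{-2}$, $\|\Delta\zeta\|_2\lesssim h^{-3/2}$, and $\partial_r\zeta=0$ on $\mathbb S$. The volumes of the two bodies differ by $O(ah^2)$, and $\|\zeta\|_1\lesssim h$. Hence, for large $n$,
$$\int\zeta\,d(\nu_\omega-\nu_{\omega'})\ge cah^2\int_{\mathbb S}(\chi_\omega-\chi_{\omega'})^2-Cah^3\ge c'ah^2.$$
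On the other hand, a Taylor expansion and integration by parts give
$$\int\zeta\,d(\nu_\omega-\nu_{\omega'})=-\int(u_\omega-u_{\omega'})\Delta\zeta\,d\mu+O(a^2h^2).$$
Since $\int\Delta\zeta\,d\mu=0$, we obtain $\sqrt{\mathrm{Var}_\mu(u_\omega-u_{\omega'})}\gtrsim ah^{7/2}$ for small $a$.

Each $\nu_\omega^{\otimes n}$ has density at most $e^{Canh^2}\le e^{C'aN}$ with respect to the law of $n$ uniform points in $B_{1+ah^2}$. Any rule therefore identifies $\omega$ with average probability at most $e^{C'aN}2^{-N/8}$, which tends to zero for small $a$. This proves the bound $cn^{-7/(2d+2)}$.

*Lower bound from the density.* We follow Hütter and Rigollet (2021). Put $\ell=n^{-1/(2s+d)}$ and
$$\varphi_\omega(x)=\tfrac12|x|^2+a\ell^{s+2}\sum_j\omega_j\chi\big((x-x_j)/\ell\big),$$
where $\chi$ is a nonzero smooth bump of mean zero, and its $N\asymp\ell^{-d}$ copies have disjoint supports in $B_{1/2}$. For small $a$, this is the potential from the density $\det D^2\varphi_\omega/|B_1|$ on $B_1$ to the uniform measure on $B_1$. Both measures lie in $\mathcal P(s,L)$.

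On a Varshamov–Gilbert family, the potentials are separated by $ca\ell^{s+2}$ in standard deviation. The Kullback–Leibler divergences of the samples are $O(na^2\ell^{2s})=O(a^2N)$. Fano's inequality gives the bound $c\ell^{s+2}$. Finally, one fixed bump with amplitude $0$ or $an^{-1/2}$ gives the bound $cn^{-1/2}$ by the two-point method (Tsybakov, 2009, Chap. 2). ∎
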